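# Stochastic Gradient Descent on Separable Data: The Sharp Learning Rate and the Limit of the Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linearly separable data, stochastic gradient descent (SGD) with a small fixed learning rate is known to drive a $\beta$-smooth monotone loss to zero. We find the largest learning rate for which this can be guaranteed. It is $2B/(\beta\sigma_B^2)$, where $B$ is the minibatch size and $\sigma_B$ is the largest singular value of a minibatch. The threshold does not involve the margin and does not require convexity. It holds for every order of sampling without replacement, and in expectation for sampling with replacement. For Lipschitz losses, every learning rate works. We then prove that the difference between SGD and gradient flow converges to a finite vector, on every separable dataset, for convex as well as exponential tails. Finally, for the logistic loss, we determine how this vector depends on the learning rate and the minibatch size, a question left open by Nacson, Srebro and Soudry (2019).

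## 1 INTRODUCTION

Classifiers are often trained by SGD long after they fit the data. Nacson, Srebro and Soudry (2019) explained why a linear classifier needs no learning rate decay in this regime. They proved that a sufficiently small fixed learning rate drives a smooth monotone loss to zero. For exponentially-tailed losses and almost all datasets, they also showed that the iterates equal the max margin vector times $\log t$, plus a bounded residual. When the support vectors span the data, this residual has a deterministic limit.

Their admissible learning rate shrinks with the square of the margin. Without replacement, it also shrinks with the number of minibatches. Later work removed the restriction for particular convex losses, for gradient descent (GD) (Wu et al., 2023, 2024; Bao et al., 2025) and for SGD with replacement (Emmanouilidis et al., 2026a,b). These analyses use properties that a general monotone loss lacks, and those for SGD concern the loss rather than the weights. We therefore ask:

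> *How large can a fixed learning rate be, and what trace does it leave in the weights?*

**Our contributions.** We keep the setting of Nacson et al. (2019). On the loss, we prove the following.

- It converges to zero whenever $\eta\le 2B/(\beta\sigma_B^2)$, and for every $\eta$ if it is Lipschitz. The loss may be nonconvex, and the order within each epoch may be adversarial.
- This bound cannot be increased for any $B$, as soon as an epoch has two or more minibatches.

On the weights, we prove the following.

- The difference between SGD and gradient flow converges, on every separable dataset. A convex tail suffices, however slowly or quickly it decays.
- For exponential tails and almost all datasets, the residual converges even if the support vectors do not span the data.

Nacson et al. asked how the residual depends on $\eta$ and $B$ in that last case. We answer this for the logistic loss.

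- With independent uniform minibatches of size $B<N$, its limit is random at every learning rate. As $\eta\to0$ it is asymptotically Gaussian, with covariance proportional to $\eta(N-B)/B$, where $N$ is the number of samples.
- Without replacement, it is within $O(\eta)$ of the residual of gradient flow.

## 2 PRELIMINARIES

We absorb the labels into the samples $x_1,\dots,x_N\in\mathbb R^d$, which form the columns of a matrix $X$. The objective is $\mathcal L(w)=\sum_n\ell(x_n^\top w)$. Write $m(w)=\min_n x_n^\top w$ and $g=-\ell'$.

**Assumption 1.** The data are separable: $\gamma=\max_{\|w\|=1}m(w)>0$.

**Assumption 2.** The functions $\ell$ and $g$ are positive and tend to $0$ at $+\infty$. Moreover, $g$ is $\beta$-Lipschitz and $\liminf_{u\to-\infty}g(u)>0$.

Thus $\underline g(u)=\inf_{v\le u}g(v)$ is positive, while $\bar g(u)=\sup_{v\ge u}g(v)$ is finite and tends to $0$ as $u\to\infty$. Also, $\mathcal L(w)\to0$ if and only if $m(w)\to\infty$. Let $\beta_\infty\le\beta$ be the limit, as $M\to\infty$, of the Lipschitz constant of $g$ on $[M,\infty)$. It is zero whenever $\ell''(u)\to0$ at $+\infty$.

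With $u_n(t)=x_n^\top w(t)$, the SGD iteration is
$$w(t+1)=w(t)+\frac\eta B\sum_{n\in\mathcal B(t)}g(u_n(t))\,x_n. \tag{1}$$
Each minibatch $\mathcal B(t)$ has $B$ distinct indices, and $K=N/B$ is an integer. One of two sampling rules is always in force.

**Assumption 3a (with replacement).** The minibatches are i.i.d., and each index belongs to $\mathcal B(t)$ with probability $1/K$.

**Assumption 3b (without replacement).** In each epoch $\{kK,\dots,kK+K-1\}$, the minibatches partition the data in an arbitrary way.

Under Assumption 3b, "almost surely" means "for every admissible sequence of minibatches".

Let $R=\max_n\|x_n\|$, and let $\sigma$ be the largest singular value of $X$. Let $\sigma_B\le\sigma$ be the largest singular value among the minibatch submatrices that can occur. We abbreviate
$$a=\eta/B,\qquad h=\eta/N,\qquad \lambda=a\sigma_B^2,\qquad u^\pm=\max(\pm u,0).$$
Projecting on the max margin direction gives, as in Lemma 2 of Nacson et al. (2019),
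$$\|Xq\|\ge\gamma\|q\|_1\ge\gamma\|q\|\qquad\text{for all }q\in\mathbb R^N_{\ge0}. \tag{2}$$

Theorem 1 of that paper states that, almost surely, the loss tends to zero, all margins diverge, and the steps are square summable, provided
$$a\beta<\theta,\qquad \theta=\begin{cases}2\gamma^2/\sigma^4&\text{under 3a},\\[2pt] \min\Big\{\dfrac1{2K\sigma^2},\dfrac{\gamma}{2\sigma^3(K+\sigma/\gamma)}\Big\}&\text{under 3b}.\end{cases} \tag{3}$$

## 3 MAIN RESULT 1: THE LOSS CONVERGES UP TO A SHARP THRESHOLD

Convergence of the loss only requires a restriction on its slope at badly misclassified points.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*
$$\limsup_{u\to-\infty}\big(\lambda g(u)-2|u|\big)<\infty. \tag{4}$$
*This is true if $\eta\le2B/(\beta\sigma_B^2)$, and it is true for all $\eta>0$ if $\ell$ is Lipschitz. Then the following hold from any starting point.*

1. *Under Assumption 3b, $\mathcal L(w(t))\to0$. Under Assumption 3a, $\mathbb E\mathcal L(w(t))\to0$.*
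2. *Suppose also that one of these tail conditions holds:*
   - *(T1) $a\beta_\infty<\theta$, which is automatic if $\ell''(u)\to0$ as $u\to\infty$;*
   - *(T2) $g(u)/g_0(u)\to1$ as $u\to\infty$, for a positive, nonincreasing, $\beta_0$-Lipschitz function $g_0$ on $\mathbb R$ with $\lambda\beta_0<2$.*

   *Then under either sampling rule, almost surely,*
$$\mathcal L(w(t))\to0,\qquad m(w(t))\to\infty,\qquad \sum_t\|w(t+1)-w(t)\|^2<\infty.$$

The constant $2$ in (4) is optimal.

**Proposition 1.** *Let $\ell$ satisfy Assumption 2. Fix $B\ge1$, $K\ge2$ and $\eta,\sigma_B>0$ such that $\liminf_{u\to-\infty}\lambda g(u)/|u|>2$. There is a separable dataset in $\mathbb R^2$, split into $K$ minibatches with this value of $\sigma_B$, with the following property. From a nonempty open set of starting points, $\mathcal L(w(t))\to\infty$ for every sequence of these minibatches that uses each one infinitely often.*

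Both results are proved in Appendix A. At these learning rates the loss need not decrease, and convexity is not available. We first bound the margins from below. The next lemma then turns this bound into convergence, at any learning rate. Call an interval of iterations a *sweep* if every sample is selected in it.

**Lemma 1.** *Fix $\eta,A,U_0>0$ and a function $J:\mathbb N\to\mathbb N$. There are integers $k_0,\dots,k_{N-1}$ such that the following holds for every run of (1) and every $t\ge\max_iJ(k_i)$. If each interval $W_i=[t-J(k_i),t)$ contains $k_i$ disjoint sweeps and starts at an iterate with $m\ge-A$, then $m(w(t))>U_0$.*

*Proof.* For $n\in\mathcal B(s)$, call $a\,g(u_n(s))$ the *mass* of that update. An update changes each margin by at most $R^2$ times its mass. Since $\bar g$ is finite, induction on $j$ gives a bound $\Gamma(j)$ on the total mass of $j$ steps from any point with $m\ge-A$.

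Given $U_i$, put $\epsilon_i=\min\{1,a\,\underline g(U_i+2R^2)\}$. Choose $k_i$, and then $U_{i+1}>U_i$, so that
$$\gamma^2(k_i\epsilon_i-1)-R^2>U_i+A,\qquad \eta J(k_i)\,\bar g\big(U_{i+1}-R^2\Gamma(J(k_i))\big)\le1.$$

Suppose $m(w(t))\le U_0$. At most $N-1$ margins exceed $U_0$, so one of the $N$ intervals $(U_i,U_{i+1}]$ contains no margin at time $t$. Fix this $i$, and let $I=\{n:u_n(t)\le U_i\}\neq\emptyset$. By the choice of $U_{i+1}$, the samples outside $I$ have total mass at most $1$ in $W_i$.

Let $v$ be the point of least norm in the convex hull of $\{x_n:n\in I\}$. Then $v^\top x_n\ge\|v\|^2\ge\gamma^2$ for $n\in I$, and $v^\top x_n\ge-R^2$ for all $n$. Hence
$$v^\top w(s)\le v^\top w(t)+R^2\le U_i+R^2\qquad(s\in W_i).$$
So every sweep in $W_i$ starts with some margin at most $U_i+R^2$. Either the sweep has mass above $1$, or that margin is at most $U_i+2R^2$ when its sample is selected. In both cases the sweep has mass at least $\epsilon_i$.

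The samples in $I$ therefore have mass at least $k_i\epsilon_i-1$ in $W_i$, and
$$U_i+A\ge v^\top\big(w(t)-w(t-J(k_i))\big)\ge\gamma^2(k_i\epsilon_i-1)-R^2.$$
This contradicts the choice of $k_i$. ∎

**Theorem 1 Implications.** Condition (3) implies both (4) and (T1), so Theorem 1 contains the earlier theorem. The new threshold exceeds the old one by a factor of at least $\sigma^4/(\gamma^2\sigma_B^2)$. This factor is at least $N$ on every dataset, since $\sigma^2\ge N\gamma^2$. Adversarial orders are allowed the same learning rate as random ones.

The probit loss shows that the threshold is exact. It has $\beta=1$, $\beta_\infty=0$, and $g(u)/|u|\to1$ at $-\infty$. All conclusions of Theorem 1 hold for $\eta\le2B/\sigma_B^2$, including equality. At any larger value, SGD can diverge under either sampling rule.

## 4 MAIN RESULT 2: THE DIFFERENCE FROM GRADIENT FLOW CONVERGES

For general losses, the weights need not approach the max margin direction, or any direction (Ji et al., 2020). We therefore compare SGD with a solution $z$ of the gradient flow $\dot z=-\nabla\mathcal L(z)$.

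**Assumption 4.** One of the following holds:

- (a) $\ell$ is convex on some half-line $[M,\infty)$, and $\lambda\beta_\infty<2$;
- (b) $g(u)=e^{-u}(1+O(e^{-\mu u}))$ as $u\to\infty$, for some $\mu\in(0,1]$.

Case (b) is the tight exponential tail assumed by Nacson et al. (2019). We call the tail *light* if $\limsup_{u\to\infty}g(u+r)/g(u)<1$ for every $r>0$. This includes case (b) and the probit loss. We call sample $n$ *persistent* if $\int_0^\infty g(x_n^\top z(s))\,ds=\infty$.

**Theorem 2.** *Let Assumptions 1, 2 and 4 and condition (4) hold. For any $w(0)$ and $z(0)$, and under either sampling rule, the limit*
$$\Delta=\lim_{t\to\infty}\Big[w(t)-z\Big(\frac{\eta t}N\Big)\Big] \tag{5}$$
*exists and is finite almost surely. If the tail is light, $\Delta$ is orthogonal to every persistent sample.*

The theorem applies to every convex loss in Assumption 2 when $\eta<2B/(\beta\sigma_B^2)$. It applies to the logistic loss for all $\eta$.

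**Proof idea.** Each sample pulls the difference $\delta=w-z$ toward the hyperplane orthogonal to that sample. The sampling and discretization errors are square summable, so $\|\delta\|$ converges. To rule out rotation, fix a limit point $\Delta$. Samples orthogonal to $\Delta$ do not change $\Delta^\top\delta$. Near $\Delta$, the other samples can change it only by reducing $\|\delta\|$ at a comparable rate. The details are in Appendix B.

**Convergence Rates.** GD is the case $B=N$. Applying Theorem 2 twice shows that SGD stays within bounded distance of small-step GD, once their times are matched. Let $\hat w=\arg\min\{\|w\|:m(w)\ge1\}$.

Under Assumptions 1, 2 and 4(b), Soudry et al. (2018, Theorems 3 and 5) prove that small-step GD satisfies
$$w(t)=\hat w\log t+O(\log\log t),\qquad \gamma-\frac{m(w(t))}{\|w(t)\|}=O\Big(\frac1{\log t}\Big),\qquad \mathcal L(w(t))=O\Big(\frac1t\Big).$$
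Bounded perturbations preserve these statements. They therefore hold almost surely for SGD under (4), with no exceptional datasets.

For convex losses, Ji et al. (2020, Theorem 1) prove that small-step GD and the $L_2$ regularization path have the same limiting direction whenever either has one. Under the conditions of Theorem 2, the same is true of SGD.

We next turn to the residual. Let $\mathcal S=\{n:x_n^\top\hat w=1\}$ index the support vectors. For almost all separable datasets, $\hat w=\sum_{n\in\mathcal S}\alpha_nx_n$ with every $\alpha_n>0$ (Soudry et al., 2018, Lemma 12).

**Corollary 1.** *On such a dataset, let Assumptions 2 and 4(b) and condition (4) hold. Then the persistent samples are exactly the support vectors, and almost surely*
$$w(t)=\hat w\log\Big(\frac{\eta t}N\Big)+\tilde w+\rho_\perp+o(1). \tag{6}$$
*Here $\tilde w$ is the unique vector in the span of the support vectors with $\hat w=\sum_{n\in\mathcal S}e^{-x_n^\top\tilde w}x_n$. The vector $\rho_\perp$ is constant in $t$ and orthogonal to the support vectors.*

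Now take $z(0)=w(0)$. Then $\rho_\perp$ equals $\Delta$ plus a vector that does not depend on $\eta$, $B$ or the sampling. Let $\mathcal V$ be the orthogonal complement of the persistent samples within the span of the data. For light tails, Theorem 2 gives $\Delta\in\mathcal V$.

**Theorem 3.** *Let $\ell(u)=\log(1+e^{-u})$, let the data be separable, and let $z(0)=w(0)$.*

1. *Under Assumption 3b, $\sup_t\|w(t)-z(\eta t/N)\|=O(\eta)$ as $\eta\to0$, uniformly over the minibatch sequences.*

*Suppose instead that the minibatches are independent uniform subsets of size $B<N$.*

2. *As $\eta\to0$,*
$$\frac{\Delta}{\sqrt\eta}\ \Longrightarrow\ \mathcal N\Big(0,\ \frac{N-B}{B(N-1)}\,\Sigma\Big)\quad\text{on }\mathcal V.$$
*The covariance $\Sigma$ is positive definite on $\mathcal V$ and depends only on the data and $w(0)$. It is given by*
$$v^\top\Sigma v=\sum_{n=1}^N\int_0^\infty\big(g(x_n^\top z(s))\,x_n^\top p_v(s)\big)^2ds\qquad(v\in\mathcal V), \tag{7}$$
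*where $p_v$ solves $\dot p=\nabla^2\mathcal L(z(s))\,p$ with $p(\infty)=v$.*
3. *For every $\eta>0$ and every nonzero $v\in\mathcal V$, the law of $v^\top\Delta$ has no atoms.*

For this loss and these random minibatches, the limiting residual in (6) is therefore deterministic **if and only if** the support vectors span the data. When they do not, linear scaling $\eta\propto B$ leaves a permanent fluctuation. Its variance is proportional to $1-B/N$, to leading order.

## 5 DISCUSSION AND RELATED WORKS

The closest work is Nacson et al. (2019). Theorem 1 replaces their learning rate bounds by a sharp one. Theorem 2 and Corollary 1 extend their description of the weights, and Theorem 3 answers the question that follows their Corollary 1. Wang et al. (2022) extended the max margin result to momentum, with small learning rates and exponential tails.

For the logistic loss, convergence at large learning rates was already known in several settings. Wu et al. (2023) proved it for GD, together with the implicit bias, when the support vectors are nondegenerate and span the data. Wu et al. (2024) obtained accelerated rates for GD, treated some other convex losses, and bounded the average loss of SGD. Bao et al. (2025) studied GD with Fenchel–Young losses.

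Emmanouilidis et al. (2026a,b) analyzed SGD with replacement for the cross-entropy loss at any learning rate. Their second paper uses a supermartingale to keep the iterates in a region of small loss, as we do in Appendix A.4. We do not improve their finite-time bounds. What Theorem 1 adds is the whole monotone class, adversarial orders, and the exact threshold. We know of no earlier counterpart of Theorems 2 and 3.

Several of our tools are classical.

- Lemma 2 uses the distance to a polyhedron, as in the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954), where the constant $2$ also appears.
- Lemma 1 applies the perceptron progress argument (Novikoff, 1962) to a subset of the data.
- The Moreau envelope was used as a Lyapunov function for stochastic methods by Davis and Drusvyatskiy (2019). We use it with a large parameter, which removes the margin from the learning rate condition.
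- Lemma 4 is related to the convergence of unrestricted products of finitely many projections (Amemiya and Ando, 1965).
- Gaussian approximations of SGD on finite time intervals are standard (Kushner and Yin, 2003), and the factor $\eta(N-B)/B$ is the noise scale of Smith and Le (2018). In Theorem 3, time tends to infinity first, and the loss has no minimizer.

Our results have three limitations. The threshold is sharp in the worst case, and a particular dataset or full-batch GD may tolerate a larger learning rate. If both (T1) and (T2) fail, we do not know whether convergence with replacement is also almost sure. Theorem 3 is proved only for the logistic loss.

## 6 CONCLUSIONS

On separable data, the worst-case learning rate threshold of SGD is set by the slope of the loss on misclassified points and by the norm of a single minibatch. For convex or exponential tails, SGD below this threshold equals gradient flow plus a convergent offset. For the logistic loss, sampling noise survives in this offset exactly in those directions of the data span that are orthogonal to the persistent samples.

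# Appendix

Constants $c,C>0$ may change from line to line. The spaces $L^1$ and $L^2$ are taken over $[0,\infty)$. We write $\mathcal F_t$ for the history before $\mathcal B(t)$ is drawn.

## A Proof of Theorem 1 and Proposition 1

### A.1 The margins are bounded below

**Lemma 2.** *Assume (4). Under 3b, $\sup_t m(w(t))^-<\infty$. Under 3a, $\sup_t\mathbb E\exp\big(m(w(t))^-/R\big)<\infty$.*

*Proof.* By (4), there is $b\ge1$ with $\lambda g(u)\le2u^-+b$ for all $u$. Fix $M\ge b$, to be chosen later. The constants $c_1,c_2,C_1$ below do not depend on $M$.

Let $p$ be the projection of $w(t)$ onto $\{w:m(w)\ge M\}$, and let $D_t=\|p-w(t)\|$. Moving along the max margin direction gives the first inequality below, and Cauchy–Schwarz gives the second:
$$\gamma D_t\le\big(M-m(w(t))\big)^+\le RD_t. \tag{8}$$
Write $u_n=u_n(t)$, $g_n=g(u_n)$ and $q_n=x_n^\top(p-w(t))$. Then $q_n\ge\max\{M-u_n,-RD_t\}$, and
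$$D_{t+1}^2\le\|w(t+1)-p\|^2\le D_t^2-a\sum_{n\in\mathcal B(t)}g_n(2q_n-\lambda g_n).$$
We bound each summand from below.

- If $u_n>M-b$, the summand is at least $-\bar g(M-b)(2RD_t+b)$.
- If $u_n\le M-b$, then $2q_n-\lambda g_n\ge2(M-u_n^+)-b\ge1$, so the summand is positive.
- If moreover $u_n\le0$, we use that one of $\lambda g_n$ and $2q_n-\lambda g_n$ is at least $q_n\ge u_n^-$. The summand is then at least $c_1u_n^-$, where $c_1=\min\{1/\lambda,\underline g(0)\}$.

Put $V_t=\sum_{n\in\mathcal B(t)}u_n(t)^-$, $Z_t=\sqrt{1+D_t^2}$ and $\epsilon=\eta(R+b)\bar g(M-b)$. We have shown that $Z_{t+1}^2\le Z_t^2+2\epsilon Z_t-ac_1V_t$. Hence
$$Z_{t+1}\le Z_t+\epsilon-\frac{ac_1V_t}{2Z_t}. \tag{9}$$
Since $\epsilon\to0$ as $M\to\infty$, we may assume $N\epsilon\le1$. Then $Z_s\le Z_t+1\le2Z_t$ for $t\le s\le t+N$.

Step $s$ has length at most $C_1(V_s+1)$. Suppose that $[t,t+N)$ is a sweep. Following the sample with the least margin at time $t$ until it is selected gives
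$$-m(w(t))\le(1+RC_1)\sum_{s=t}^{t+N-1}V_s+RC_1N.$$
By (8), there is $Z_*=Z_*(M)$ such that $Z_t\ge Z_*$ implies $\sum_sV_s\ge\gamma Z_t/(2+2RC_1)$. Summing (9), such a sweep satisfies
$$Z_{t+N}\le Z_t+N\epsilon-c_2,\qquad c_2=\frac{ac_1\gamma}{8(1+RC_1)}.$$

Under 3b, every interval $[kN,(k+1)N)$ is a sweep. Choose $M$ so that $N\epsilon\le c_2$. Then $Z_{kN}\le\max\{Z_0,Z_*+1\}$ for all $k$.

Under 3a, such an interval is a sweep with probability at least $\pi=K^{-N}$, independently of the past. Choose $M$ so that $\kappa=e^{N\epsilon}(1-\pi+\pi e^{-c_2})<1$. Then
$$\mathbb Ee^{Z_{t+N}}\le\kappa\,\mathbb Ee^{Z_t}+e^{Z_*+1},$$
so $\sup_t\mathbb Ee^{Z_t}<\infty$. In both cases the claim follows from $m(w(t))^-\le RZ_t$. ∎

### A.2 Proof of part 1

Fix $U_0>0$. Under 3b, apply Lemma 1 with $J(k)=(k+1)K$ and with $A$ given by Lemma 2. This gives $m(w(t))>U_0$ for all large $t$.

Under 3a, fix $\epsilon>0$. By Lemma 2, choose $A$ with $\sup_t\mathbb P(m(w(t))<-A)\le\epsilon$. Choose $J(k)$ so that $J(k)$ consecutive steps contain $k$ disjoint sweeps with probability at least $1-\epsilon$. Lemma 1 gives $\mathbb P(m(w(t))\le U_0)\le2N\epsilon$ for all large $t$.

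Thus $\mathcal L(w(t))\to0$ in probability. Smoothness gives $\mathcal L(w)\le C(1+(m(w)^-)^2)$, so the losses are uniformly integrable by Lemma 2. Hence $\mathbb E\mathcal L(w(t))\to0$. ∎

### A.3 A Lyapunov function at large margins

A *round* is one step under 3a and one epoch under 3b. Consider a round from $w$ to $w^+$, and let $\mathcal R$ be the set of samples it uses. Under 3b, let $w^n$ be the iterate at which sample $n$ is used. Under 3a, let $w^n=w$ for all $n$. Put
$$g_n=g(x_n^\top w^n),\qquad \mathbf g=(g_n)_{n=1}^N,\qquad G^2=\sum_{n\in\mathcal R}g_n^2.$$
In this subsection, $\mathbb E$ averages over the current minibatch under 3a and is omitted under 3b. So $\mathbb EG^2$ equals $\|\mathbf g\|^2/K$ or $\|\mathbf g\|^2$, respectively.

Every iterate of the round is within $a\sigma G$ of $w$. If $m(w)\ge0$, this distance is bounded by a constant, as in Lemma 1. Hence all margins in the round are large when $m(w)$ is large.

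**Lemma 3.** *Under (T1) or (T2), there are a continuous function $\Phi>0$ and constants $\phi,c>0$ with two properties. First, $\Phi(w)\to0$ if and only if $m(w)\to\infty$. Second,*
$$\mathbb E\Phi(w^+)\le\Phi(w)-c\|\mathbf g\|^2\qquad\text{whenever }\Phi(w)\le\phi. \tag{10}$$

*Proof.* Given $g_0$, write $\mathcal L_0(w)=\sum_n\int_{x_n^\top w}^\infty g_0$. Once the first property is known, it suffices to prove (10) for large $m(w)$.

*Case (T1).* Take $g_0(u)=g(\max\{u,M\})$, with $M$ so large that its Lipschitz constant $\beta_0$ satisfies $a\beta_0<\theta$. Let $\Phi=\mathcal L_0$. It has the first property and is $\beta_0\sigma^2$-smooth. For large $m(w)$, we have $g=g_0$ throughout the round.

Under 3a, smoothness and (2) give the descent inequality of Nacson et al. (2019):
$$\mathbb E\mathcal L_0(w^+)\le\mathcal L_0(w)-h\big(\gamma^2-a\beta_0\sigma^4/2\big)\|\mathbf g\|^2. \tag{11}$$

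Under 3b, let $f=(g(x_n^\top w))_n$. Summing over the $K$ minibatches gives $\|\mathbf g-f\|\le a\beta_0\sqrt K\sigma^2\|\mathbf g\|$. By (2) and the definition of $\theta$, we get $\|X(\mathbf g-f)\|\le\frac12\|X\mathbf g\|$ and $a\beta_0\sigma^2\le\frac12$. Since $w^+=w+aX\mathbf g$,
$$\mathcal L_0(w^+)-\mathcal L_0(w)\le-a(Xf)^\top X\mathbf g+\tfrac12a^2\beta_0\sigma^2\|X\mathbf g\|^2\le-\tfrac14a\gamma^2\|\mathbf g\|^2. \tag{12}$$

*Case (T2).* For $\nu>0$ chosen below, let
$$\Phi(w)=\min_v\big\{2\nu\mathcal L_0(v)+\|v-w\|^2\big\}.$$
The minimizer $p$ satisfies $p-w=\nu Xq$, where $q_n=g_0(x_n^\top p)$. We have $\Phi\le2\nu\mathcal L_0$. Conversely, if $\Phi(w)$ is small, so are $\mathcal L_0(p)$ and $\|p-w\|$. This proves the first property.

Expanding the squared distance to $p$ at each step of the round gives
$$\Phi(w^+)-\Phi(w)\le\|w^+-p\|^2-\|w-p\|^2\le a\sum_{n\in\mathcal R}\big[2g_nx_n^\top(w^n-p)+\lambda g_n^2\big].$$
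Let $f_n=g_0(x_n^\top w^n)$. For any $\epsilon\in(0,1)$, we have $|f_n-g_n|\le\epsilon g_n$ once $m(w)$ is large. Split $g_n=(f_n-q_n)+q_n+(g_n-f_n)$. The three parts satisfy
$$\begin{aligned}(f_n-q_n)\,x_n^\top(w^n-p)&\le-(f_n-q_n)^2/\beta_0\le\big[4g_nq_n-(1-\epsilon)^2g_n^2\big]/\beta_0,\\ q_n\,x_n^\top(w^n-p)&\le-\nu q_nx_n^\top Xq+Ra\sigma Gq_n,\\ (g_n-f_n)\,x_n^\top(w^n-p)&\le\epsilon R\sigma g_n\big(aG+\nu\|q\|\big).\end{aligned}$$
The first line uses that $g_0$ is nonincreasing and $\beta_0$-Lipschitz.

Put $\kappa=1/\beta_0-\lambda/2>0$. For a constant $C_2$ independent of $\epsilon$ and $\nu$,
$$\frac{\Phi(w^+)-\Phi(w)}a\le-(2\kappa-C_2\epsilon)G^2+C_2(1+\epsilon\nu)G\|q\|-2\nu\sum_{n\in\mathcal R}q_nx_n^\top Xq.$$
Choose $\nu=KC_2^2/(\kappa\gamma^2)$, and then $\epsilon\le\min\{\kappa/C_2,1/\nu\}$. The first two terms sum to at most $-\frac\kappa2G^2+\frac{2C_2^2}\kappa\|q\|^2$. By (2), the last term has expectation at most
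$$-\frac{2\nu}K\|Xq\|^2\le-\frac{2C_2^2}\kappa\|q\|^2.$$
This proves (10). ∎

### A.4 Proof of part 2

Let $\mathbf g_k$ be the vector $\mathbf g$ of round $k$. We claim that
$$\sum_k\|\mathbf g_k\|^2<\infty\quad\text{almost surely}. \tag{13}$$
Under 3b, part 1 gives $\Phi\le\phi$ from some round on, and (10) telescopes.

Under 3a, fix $t_0$, and let $T$ be the first $t\ge t_0$ with $\Phi(w(t))>\phi$. By (10),
$$\Phi(w(t\wedge T))+c\sum_{k=t_0}^{(t\wedge T)-1}\|\mathbf g_k\|^2$$
is a nonnegative supermartingale. It converges, so the sum in (13) is almost surely finite on $\{T=\infty\}$. The maximal inequality gives
$$\mathbb P(T<\infty)\le\mathbb E\min\{1,\Phi(w(t_0))/\phi\},$$
which tends to $0$ as $t_0\to\infty$, by part 1. This proves (13).

Each step of round $k$ has length at most $a\sigma\|\mathbf g_k\|$, so the steps are square summable. Under 3a, (13) also gives $g(u_n(t))\to0$ for every $n$, and hence $m(w(t))\to\infty$. Under 3b this was part 1. ∎

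**A refinement for exponential tails.** Assumption 4(b) implies (T2) with $g_0(u)=e^{-\max\{u,M\}}$ and $M$ large. Margins move by a bounded amount in a round, so $\Phi(w)\le2\nu\mathcal L_0(w)\le C\|\mathbf g\|$ when $\Phi(w)$ is small. By (10) and the concavity of $r\mapsto r^\mu$,
$$\mathbb E\big[\Phi(w^+)^\mu\big]\le\Phi(w)^\mu-c\mu\,\Phi(w)^{\mu-1}\|\mathbf g\|^2\le\Phi(w)^\mu-c'\|\mathbf g\|^{1+\mu}$$
for some $c'>0$. The preceding argument, applied to $\Phi^\mu$, gives
$$\sum_k\|\mathbf g_k\|^{1+\mu}<\infty\quad\text{almost surely}. \tag{14}$$

### A.5 Proof of Proposition 1

There are $\Lambda_0>2$ and $p_0>0$ with $\lambda g(-p)\ge\Lambda_0p$ for all $p\ge p_0$. Fix $\nu\in(1,\Lambda_0-1)$. Choose $\kappa<1$ so close to $1$ that
$$\Lambda_0(\nu\kappa-1)\ge\nu^2-1,\qquad \kappa\Lambda_0-\nu>1.$$
Let
$$x_\pm=\frac{\sigma_B}{\sqrt{2B}}\big(\sqrt{1-\kappa},\ \pm\sqrt{1+\kappa}\big).$$
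Each minibatch consists of $B$ copies of one of these vectors, and both types occur. The vector $(1,0)$ separates the data. A step on a type with margin $u$ raises that margin by $\lambda g(u)$ and lowers the other by $\kappa\lambda g(u)$.

Consider the points where one margin equals $-p\le-p_0$ and the other is at most $\nu p$. This set has nonempty interior, and we check that it is invariant.

A step on the second type increases $p$. It stays in the set because $\nu\kappa>1$.

For a step on the first type, let $\Lambda=\lambda g(-p)/p\ge\Lambda_0$. The margins become $(\Lambda-1)p$ and $-p'$, where $p'\ge(\kappa\Lambda-\nu)p>p$. The inequality $\Lambda(\nu\kappa-1)\ge\nu^2-1$ gives $(\Lambda-1)p\le\nu p'$. So the new point lies in the set, with the two types exchanged.

Such exchanges occur infinitely often, and each multiplies $p$ by at least $\kappa\Lambda_0-\nu>1$. Hence $p\to\infty$ and $\mathcal L\to\infty$. ∎

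## B Proof of Theorems 2 and 3

### B.1 A convergence lemma

Let $\psi(\delta)=\sqrt{1+\|\delta\|^2}$. Its gradient has norm at most $1$ and is $1$-Lipschitz.

**Lemma 4.** *Let $\delta$ be locally absolutely continuous, with $\dot\delta=-\sum_nc_nx_n+\zeta$ for locally integrable $c_n$ and $\zeta$. Suppose that $(c_nx_n^\top\delta)^-\in L^1$ for all $n$. Suppose also that the improper integrals $\int_0^\infty\zeta$ and $\int_0^\infty\nabla\psi(\delta)^\top\zeta$ converge. Then $\delta(s)$ has a finite limit $\Delta$, and $c_n\in L^1$ whenever $x_n^\top\Delta\ne0$.*

*Proof.* Differentiating $\psi(\delta)$ shows that
$$\psi(\delta(s))+\int_0^s\sum_n\frac{(c_nx_n^\top\delta)^+}{\psi(\delta)}$$
has a finite limit. Both terms are nonnegative and the second is nondecreasing, so each has a finite limit. Thus $\|\delta\|$ converges, and $c_nx_n^\top\delta\in L^1$.

Let $\Delta$ be a limit point of $\delta$. Choose a closed ball around $\Delta$ on which $|x_n^\top\Delta|\le2|x_n^\top\delta|$ for all $n$. If $\delta$ stays in this ball on $[s,s']$, then
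$$\|\delta(s')-\Delta\|^2-\|\delta(s)-\Delta\|^2\le\|\delta(s')\|^2-\|\delta(s)\|^2+4\int_s^{s'}\sum_n|c_nx_n^\top\delta|-2\Delta^\top\!\int_s^{s'}\zeta.$$
The right side tends to $0$ as $s\to\infty$, uniformly in $s'\ge s$. Take $s$ large along a sequence with $\delta(s)\to\Delta$. Then $\delta$ cannot reach the boundary of the ball after time $s$, and the same inequality gives $\delta\to\Delta$. The last claim follows from $c_nx_n^\top\delta\in L^1$. ∎

### B.2 Proof of Theorem 2

Take $g_0(u)=g(\max\{u,M\})$ in case (a), and $g_0(u)=e^{-\max\{u,M\}}$ in case (b). For large $M$, (T2) holds. For large $u$, the difference $g(u)-g_0(u)$ is zero in case (a) and $O(g(u)^{1+\mu})$ in case (b).

*The flow.* By (2),
$$\frac d{ds}\mathcal L(z)=-\|\dot z\|^2\le-\gamma^2\Big(\sum_ng(x_n^\top z)\Big)^2.$$
So $\dot z$ and $g(x_n^\top z)$ lie in $L^2$. Hence $m(z(s))\to\infty$ along a sequence, and $\mathcal L(z(s))\to0$ by monotonicity. In case (b), eventually $\frac d{ds}\mathcal L(z)\le-c\mathcal L(z)^2$, so $g(x_n^\top z(s))=O(1/s)$. In both cases,
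$$m(z)\to\infty,\qquad \dot z\in L^2,\qquad g_0(x_n^\top z)\in L^2,\qquad \dot z-\sum_ng_0(x_n^\top z)x_n\in L^1. \tag{15}$$
These are the only properties of $z$ used in this proof.

*Interpolation.* Let $\tau=h$ under 3a and $\tau=a$ under 3b. Assign to round $k$ the interval $I_k=[k\tau,(k+1)\tau)$. On $I_k$, let $y(s)$ move linearly from the first to the last iterate of the round. Then
$$\dot y=\sum_ng(x_n^\top w^n)x_n+\xi.$$
Under 3b, $\xi=0$. Under 3a, $\xi$ takes on $I_k$ the value
$$\xi_k=\sum_n\chi_{n,k}\,g(u_n(k))\,x_n,\qquad \chi_{n,k}=K\mathbf 1\{n\in\mathcal B(k)\}-1,$$
and $\mathbb E[\xi_k\mid\mathcal F_k]=0$.

Let $\epsilon_n(s)=x_n^\top(w^n-y(s))$. For $s\in I_k$ and $t$ in round $k$,
$$\|\dot y\|+\|\xi\|\le C\|\mathbf g_k\|,\qquad |\epsilon_n|+\|w(t)-y(ht)\|\le C\eta\|\mathbf g_k\|, \tag{16}$$
where $C$ depends only on the data. By (13), these quantities tend to zero, and $\dot y,\xi,\epsilon_n\in L^2$ almost surely.

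*Comparison.* Put
$$\delta=y-z,\qquad d_n=x_n^\top\delta+\epsilon_n,\qquad c_n=g_0(x_n^\top z)-g_0(x_n^\top z+d_n).$$
Since $x_n^\top z+d_n=x_n^\top w^n$, we have
$$\dot\delta=-\sum_nc_nx_n+e+\xi, \tag{17}$$
where $e$ collects the differences between $g$ and $g_0$. It lies in $L^1$ by (15), Theorem 1 and, in case (b), (14).

Monotonicity of $g_0$ gives $c_nd_n\ge0$, so $(c_nx_n^\top\delta)^-\le|c_n\epsilon_n|$. This is integrable because $c_n,\epsilon_n\in L^2$.

Under 3a, the series $\sum_k\xi_k$ and $\sum_k\nabla\psi(\delta(k\tau))^\top\xi_k$ are martingales with almost surely summable conditional variances. They therefore converge almost surely. Replacing $\delta(k\tau)$ by $\delta(s)$ on $I_k$ introduces an absolutely integrable error, of total size at most $\tau\int_0^\infty\|\xi\|\,\|\dot\delta\|<\infty$.

Lemma 4 now applies with $\zeta=e+\xi$. Together with (16), it proves (5).

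Finally, suppose the tail is light and $x_n^\top\Delta\ne0$. Since $d_n\to x_n^\top\Delta$, eventually $|c_n|\ge c\,g_0(x_n^\top z)$. Lemma 4 gives $c_n\in L^1$, so sample $n$ is not persistent. ∎

### B.3 Proof of Corollary 1

The function $v\mapsto\sum_{n\in\mathcal S}(e^{-x_n^\top v}+\alpha_nx_n^\top v)$ is strictly convex and coercive on the span of the support vectors. Its stationarity condition is the equation for $\tilde w$. This gives existence and uniqueness.

Let $\bar z(s)=\hat w\log(1+s)+\tilde w$. For large $s$,
$$g_0(x_n^\top\bar z(s))=e^{-x_n^\top\tilde w}(1+s)^{-x_n^\top\hat w}.$$
This is integrable exactly when $n\notin\mathcal S$. By the definition of $\tilde w$, the curve $\bar z$ satisfies (15).

The proof of Theorem 2, with $\bar z$ in place of $z$, gives (6). Comparing with (5), and using that $\dot z$ and $\dot{\bar z}$ tend to zero, shows that $z-\bar z$ converges. Hence the persistent samples are those in $\mathcal S$. ∎

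### B.4 Proof of Theorem 3

The logistic loss satisfies $0<\ell''\le g\le1$ and $|\ell'''|\le\ell''$. For $c=g(u)-g(u+r)$, it follows that
$$c^2\le cr,\qquad |c-\ell''(u)r|\le cr. \tag{18}$$
Indeed, for $r\ne0$ the ratio $S=c/r$ is an average of $\ell''$, so $0<S\le1$. Since $\log\ell''$ is $1$-Lipschitz,
$$\frac{\ell''(u)}{1+|r|}\le\ell''(u)\frac{1-e^{-|r|}}{|r|}\le S\le\ell''(u)e^{|r|}.$$
This gives $|S-\ell''(u)|\le|r|S$, which proves (18).

We use the notation of B.2 with $g_0=g$, so that $e=0$ and $\delta(0)=0$.

**Part 1.** For small $\eta$, inequalities (11) and (12) hold at every $w$, with $\mathcal L_0=\mathcal L$. Summing them gives $\mathbb E\sum_k\tau\|\mathbf g_k\|^2\le4\mathcal L(w(0))/\gamma^2$. By (16),
$$\mathbb E\int_0^\infty\epsilon_n^2=O(\eta^2),\qquad \mathbb E\int_0^\infty\|\xi\|^2=O(1), \tag{19}$$
with no expectations needed under 3b. From (17) and $2c_n\epsilon_n\le c_nd_n+\epsilon_n^2$,
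$$\frac d{ds}\|\delta\|^2\le-\sum_nc_nd_n+\sum_n\epsilon_n^2+2\delta^\top\xi. \tag{20}$$
Under 3b we have $\xi=0$, so $\sup_s\|\delta(s)\|=O(\eta)$. Together with (16) and $g\le1$, this proves part 1.

**Part 2.** For $s\in I_k$, the vector $\delta(s)-(s-kh)\xi_k$ is $\mathcal F_k$-measurable. Hence $2\,\mathbb E\int_{I_k}\delta^\top\xi=h\,\mathbb E\int_{I_k}\|\xi\|^2$. Integrating (20) and using (19) gives
$$\mathbb E\int_0^\infty\sum_nc_n^2\le\mathbb E\int_0^\infty\sum_nc_nd_n=O(\eta). \tag{21}$$

*The adjoint solution.* Fix $v\in\mathcal V$ and put $H(s)=\nabla^2\mathcal L(z(s))\succeq0$. Only nonpersistent samples contribute to $Hv$, so $Hv\in L^1$.

Let $p^{(T)}$ solve $\dot p=Hp$ with $p^{(T)}(T)=v$. This equation is nonexpansive backward in time. Thus, for $s\le T\le T'$,
$$\|p^{(T)}(s)\|\le\|v\|,\qquad \|p^{(T)}(s)-v\|\le\int_s^\infty\|Hv\|,\qquad \|p^{(T')}(s)-p^{(T)}(s)\|\le\int_T^\infty\|Hv\|.$$
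So $p^{(T)}$ converges to a solution $p=p_v$ that is linear in $v$, has norm at most $\|v\|$, and tends to $v$. Nonexpansiveness also gives uniqueness.

Let $b_n=g(x_n^\top z)\,x_n^\top p$, which is bounded and in $L^2$. Since $\ddot z=-H\dot z$, the product $p^\top\dot z$ is constant. It tends to zero, so
$$\sum_nb_n(s)=0\quad\text{for all }s. \tag{22}$$
If $v\ne0$, some $x_n^\top v$ is nonzero, and then $b_n\not\equiv0$. Thus (7) is finite and positive definite on $\mathcal V$.

*Linearization.* Integrating the derivative of $p^\top\delta$ gives
$$v^\top\Delta=\int_0^\infty\sum_n\big(\ell''(x_n^\top z)d_n-c_n\big)x_n^\top p-\int_0^\infty\sum_n\ell''(x_n^\top z)\,\epsilon_n\,x_n^\top p+\int_0^\infty p^\top\xi.$$
The first integral has expected absolute value $O(\eta)$, by (18) and (21). So does the second, by Cauchy–Schwarz, (19) and $\ell''(x_n^\top z)\in L^2$. The third equals
$$\sum_kY_k-\sum_k\sum_n\chi_{n,k}\int_{I_k}c_n\,x_n^\top p,\qquad Y_k=\sum_n\chi_{n,k}\int_{I_k}b_n.$$
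On $I_k$, the function $c_n=g(x_n^\top z)-g(u_n(k))$ is $\mathcal F_k$-measurable. The double sum is therefore a martingale, with second moment at most $Ch\,\mathbb E\int_0^\infty\sum_nc_n^2=O(\eta^2)$. We conclude that
$$\mathbb E\Big|v^\top\Delta-\sum_kY_k\Big|=O(\eta).$$

*The Gaussian limit.* The $Y_k$ are independent and centered, and $|Y_k|\le C\eta$. By (22) and the variance formula for a uniform subset,
$$\sum_k\operatorname{Var}Y_k=\frac{N(N-B)}{B(N-1)}\sum_n\sum_k\Big(\int_{I_k}b_n\Big)^2=\eta\,\frac{N-B}{B(N-1)}\big(v^\top\Sigma v+o(1)\big).$$
The last step uses that the averages of $b_n$ over the intervals $I_k$ converge to $b_n$ in $L^2$ as $h\to0$. The Lindeberg theorem and the Cramér–Wold device finish part 2.

**Part 3.** Fix $\eta>0$ and a nonzero $v\in\mathcal V$. The set $Q=\{n:x_n^\top v\ne0\}$ is nonempty and contains no persistent sample. So $v^\top z(s)$ converges, and it suffices to show that $Y=\lim_tv^\top w(t)$ has no atoms.

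*Inserting a step.* Let $Y_{t,\mathcal B}$ be the value of $Y$ when one extra step, with minibatch $\mathcal B$, is inserted at time $t$. Given $\mathcal F_t$, it has the law of $Y$ conditioned on $\mathcal B(t)=\mathcal B$. So for any $y_0\in\mathbb R$,
$$\mathbb P(Y=y_0\ne Y_{t,\mathcal B})\le\mathbb E\min\Big\{\mathbb P(Y=y_0\mid\mathcal F_t),\ \tbinom NB\,\mathbb P(Y\ne y_0\mid\mathcal F_t)\Big\}.$$
The right side tends to $0$ by Lévy's zero–one law.

We will find deterministic times $t_j\to\infty$ such that almost surely, for all large $j$, some $\mathcal B$ has $Y_{t_j,\mathcal B}\ne Y$. A union bound over $\mathcal B$ then gives $\mathbb P(Y=y_0)=0$.

*Choice of times.* Put $\hat g_n(t)=g(x_n^\top z(ht))$ and $r_t=\sum_{s\ge t}\sum_{n\in Q}\hat g_n(s)$. Since $\log g$ is Lipschitz and $\dot z$ is bounded, such sums are comparable to the corresponding integrals. Hence $r_t\downarrow0$ and $\sum_t\|\hat g(t)\|^2<\infty$.

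Every tail of the series $\sum_t(r_t-r_{t+1})/r_t$ is at least $1$, so this series diverges. There is therefore a sequence $t_j\to\infty$ along which
$$\frac{r_t-r_{t+1}}{r_t\|\hat g(t)\|^2}\to\infty. \tag{23}$$

*Effect of the insertion.* Fix a run for which (5) holds and all $Y_{t,\mathcal B}$ exist. Constants may now depend on this run, but not on $t$. By (5), the ratios $g(u_n(t))/\hat g_n(t)$ are bounded above and away from zero.

For large $t$ and $s\ge t$, let $\delta_s$ be the modified iterate minus the original one, just before both use $\mathcal B(s)$. Then
$$\delta_t=a\sum_{n\in\mathcal B}g(u_n(t))x_n,\qquad \delta_{s+1}=\delta_s-a\sum_{n\in\mathcal B(s)}c_nx_n,$$
where now $d_n=x_n^\top\delta_s$ and $c_n=g(u_n(s))-g(u_n(s)+d_n)$. All margins after time $t$ are large, so $\lambda c_n^2\le c_nd_n$ as long as $\|\delta_s\|\le1$. By induction,
$$\|\delta_{s+1}\|^2\le\|\delta_s\|^2-a\sum_{n\in\mathcal B(s)}c_nd_n\qquad(s\ge t). \tag{24}$$

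Let $H_s=a\sum_{n\in\mathcal B(s)}\ell''(u_n(s))x_nx_n^\top$. For large $s$, we have $0\preceq H_s\preceq I$ and $\|H_sv\|\le C(r_s-r_{s+1})$. Hence
$$p_s=\lim_{T\to\infty}(I-H_s)\cdots(I-H_T)\,v$$
exists, does not depend on $\mathcal B$, and satisfies $\|p_s-v\|\le Cr_s$. By (18) and $p_s=(I-H_s)p_{s+1}$,
$$|p_{s+1}^\top\delta_{s+1}-p_s^\top\delta_s|\le a\sum_{n\in\mathcal B(s)}c_nd_n\big(|x_n^\top v|+Cr_t\big).$$
Sum this over $s\ge t$. For the terms with $|x_n^\top v|$, use $c_nd_n\le C\hat g_n(s)\|\delta_t\|^2$. For the terms with $r_t$, use (24). The result is
$$\Big|Y_{t,\mathcal B}-Y-a\sum_{n\in\mathcal B}g(u_n(t))\,x_n^\top p_t\Big|\le Cr_t\|\hat g(t)\|^2.$$

Suppose that $Y_{t,\mathcal B}=Y$ for every $\mathcal B$. Since $1\le B<N$, the indicator vectors of the $B$-subsets span $\mathbb R^N$. Therefore
$$g(u_n(t))\,|x_n^\top p_t|\le Cr_t\|\hat g(t)\|^2\quad\text{for each }n.$$
Summing over $n\in Q$ and using $p_t\to v$ gives $r_t-r_{t+1}\le Cr_t\|\hat g(t)\|^2$. By (23), this fails at $t=t_j$ for all large $j$. ∎
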